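# A Few Bits per Open Channel: Sharp Limits of Fast Gate Adaptation from a Meta-Initialization

Claude

*Autonomous unpublished manuscript*

## Abstract

Channel gating lets a small device run a few channels of a wide backbone. MetaGater chooses these channels for a new task by one gradient step from a meta-learned gate. We ask how much of a wide backbone such steps can exploit when the meta-initialization is the best possible, and answer this for one gated layer under the squared loss. With one gate step and $s<d$ open channels, the optimal worst-case error on the unit $\ell_p$ ball of $\mathbb R^d$, $0<p\le2$, is exactly $(s+1)^{1/2-1/p}$ at every width $c\ge 2d$. The error of the best mask, in contrast, tends to zero as $c$ grows. With $T$ gate steps and $2\le s\le d/2$ open channels, the optimal error on a cube is $\exp(-\Theta(\frac sd\min\{T,\log\frac{2c}{s}\}))$, up to a constant factor. Each step therefore multiplies the usable width by only a constant. The lower bound rests on a dimension-free inequality of Šidák type, which we prove for all log-concave measures.

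## 1. Introduction

Channel gating separates the size of a network from the cost of running it. A backbone with $c$ channels contains $\binom cs$ subnets with $s$ channels, so a wider backbone offers more choices at the same inference cost. Lin et al. [1] proposed MetaGater to make the choice quickly. They meta-learn a backbone together with its gating module. A target node takes one gradient step on the gate, and then one on the selected subnet.

Two matters remain open. (1) *Reach of a gradient step.* The analysis in [1] concerns stationarity of the meta-objective. It does not say whether any initialization lets one step find a good mask. (2) *Value of width.* A mask can carry about $s\log(c/s)$ bits about the task. Arguments that count masks thus give no limit as $c\to\infty$.

We ask: *with the best meta-initialization, how many gradient steps does a gate need to make use of $c$ channels?* Our contributions are the following.

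(1) We solve the one-step problem exactly on $\ell_p$ balls with $p\le 2$. Two channels per coordinate are optimal, and further width gains nothing. On the Euclidean ball, one step does no better in the worst case than the zero model, unless $s\ge d$. We also prove an average-case barrier.

(2) We determine the joint dependence of the optimal error on width, open channels and steps, up to absolute constants. In the worst case, each channel opened during adaptation is worth $\Theta(1)$ bits. An explicit meta-initialization attains this rate with ordinary straight-through gradient descent.

(3) We show that a log-concave random vector avoids any finite family of half-spaces, of probabilities $p_i\le1/6$, with probability at least $\prod_i(1-p_i)^{65}$.

## 2. Related Work

**Meta-learning and channel selection.** Finn and Levine [2] showed that one gradient step on a suitably initialized deep network can approximate any learning rule. There the step changes real weights, whereas ours acts through a sparse binary mask. Analyses of the straight-through estimator [3], such as [4, 5], study where training converges. Structured lottery-ticket theorems [6, 7] ask whether a good mask exists in a random network. We let the backbone be arbitrary and ask whether a few steps can reach the mask. A related failure of one-layer encoders to recover sparse codes is proved in [8].

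**Approximation from thresholds.** Lower bounds for one-bit sensing [9], and the exponential rates obtained with adaptive thresholds [10], are stated in terms of the total number of tests. Bounds for approximation from a library of subspaces [11] depend on the size of the library. Our main lower bounds charge only the tests that come out positive, so they remain valid at unlimited width. DeVore, Howard and Micchelli [12] obtained lower bounds from inscribed balls when the selected parameters depend continuously on the target. Theorem 1 gives a bound of that form for discontinuous gates.

**Correlation inequalities.** Šidák's inequality [13] and Royen's theorem [14] give product lower bounds for symmetric slabs and symmetric convex sets under a Gaussian measure. They do not suffice here, because conditioning on earlier masks produces asymmetric, non-Gaussian laws. Our proof iterates the localization method of Lovász and Simonovits [15], in the extremal form of Fradelizi and Guédon [16]. It also uses the known hinge majorant for log-concave tails (see [17]). We are not aware of earlier statements of Lemma 2 or Theorem 2.

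## 3. Methodology

### 3.1 Problem formulation

**Tasks.** Let $\mathcal H$ be an infinite-dimensional Hilbert space of predictors, such as $L^2$ of the input distribution. Identify a $d$-dimensional subspace with $\mathbb R^d$, and let $\pi$ be the orthogonal projection onto it. A task is a point $y$ of a compact set $\mathcal Y\subset\mathbb R^d$, and its loss is $\frac12\|y-f\|^2$.

**Backbone network.** The last hidden layer has $c$ gated channels. Channel $i$ contributes $a_i\in\mathcal H$ to the output, and $a_0\in\mathcal H$ is an ungated term. A mask $q\in\{0,1\}^c$, with $|q|$ open channels, gives the predictor
$$f_q=a_0+\sum_{i=1}^c q_ia_i .$$

**Gating module.** The gate has logits $z\in\mathbb R^c$ and sets $q_i=\mathbf 1[z_i>0]$. The backward pass replaces the derivative of the threshold by a bounded Lipschitz function $\psi\ge0$ with $\psi(0)>0$. The plain straight-through estimator has $\psi=1$. The softmax surrogate of [1], without its noise, corresponds to the derivative of the logistic function. Input-dependent gates are discussed in Section 3.3.

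### 3.2 Fast adaptation at the target node

A *meta-initialization* consists of $a_0,\dots,a_c$, initial logits $z^0$, and step sizes $\eta,\eta'>0$. Fix a proximal weight $\lambda\ge0$.

**Stage I.** With $q^t_i=\mathbf 1[z^t_i>0]$, take $T\ge1$ gate steps
$$z_i^{t+1}=z_i^t-\eta\lambda(z_i^t-z_i^0)+\eta\,\psi(z_i^t)\,\langle a_i,\,y-f_{q^t}\rangle. \tag{1}$$
MetaGater uses $T=1$.

**Stage II.** With $q=q^T$, take one gradient step on the output weights of the open channels:
$$\hat f(y)=f_q+\eta'\sum_i q_i\langle a_i,y-f_q\rangle\,a_i .$$
The result lies in $V(q)=a_0+\operatorname{span}\{a_i:q_i=1\}$. Our lower bounds allow Stage II to return any point of $V(q)$.

### 3.3 Half-space rules

The lower bounds apply to a larger class of procedures.

**Definition 1.** A *half-space rule* sets $q_i^t=\mathbf 1[\ell_i^t(y)>0]$ for $t=1,\dots,T$. Each $\ell_i^t$ is an affine function, possibly constant, determined by $i$, $t$ and the earlier masks. The output lies in an affine subspace $V(q^T)\subset\mathcal H$ of dimension at most $m$.

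This class includes input-dependent gates on a fixed dataset. Let $y$ list the regression targets of $K$ samples. Let channel $i$ have logit $\langle\phi_i,\chi(x)\rangle$ on sample $x$, where $\chi$ is a hidden layer of $h$ units. Count each (sample, channel) pair as a gate, and let $m$ bound the number of output weights refitted.

If $\chi$ is frozen and $\psi$ is constant, then, given the earlier masks, the gradient in $\phi_i$ is affine in $y$. This gives a half-space rule.

If instead the whole module takes one step, with any $\psi$, all updated parameters are affine in $y$. The $hK$ hidden pre-activations are then constant along a subspace of tasks of codimension at most $hK$. On each translate of that subspace we again have a half-space rule.

## 4. Theoretical Analysis

We make two assumptions. All proofs are in the appendix.

**Assumption 1.** For every $y\in\mathcal Y$, we have $|q^T|\le s$, and $|q^t|\le b$ for $1\le t<T$.

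Write $B=b(T-1)+s$ for the total budget. The case $b=s$ says that the model fits on the device after every step. We do not charge for computing the gradients of closed channels.

**Assumption 2.** Either $T=1$, or $\psi$ is constant, or $\eta(\lambda+G\operatorname{Lip}\psi)\le1$, where $G=\max_{i,q,y\in\mathcal Y}|\langle a_i,y-f_q\rangle|$.

The step size is thus unrestricted for one-step adaptation and for the plain estimator. Define
$$E(\mathcal Y)=\inf\ \sup_{y\in\mathcal Y}\|y-\hat f(y)\| .$$
The infimum is over all meta-initializations of width $c$, run for a fixed number of steps between $1$ and $T$, that satisfy both assumptions.

**Lemma 1.** *Under Assumption 2, the updates (1) form a half-space rule on $\mathcal Y$, and $\nabla\ell_i^t$ is a multiple of $\pi a_i$.*

The first theorem identifies a range in which width has no effect.

**Theorem 1.** *If $\mathcal Y$ contains an $n$-dimensional Euclidean ball of radius $\rho$ with $n>B$, then $E(\mathcal Y)\ge\rho$ for every $c$. If $n>B+m$, every half-space rule satisfying Assumption 1 has worst-case error at least $\rho$.*

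**Corollary 1.** *Let $T=1$, $s<d$, $c\ge2d$ and $0<p\le2$. Then*
$$E\big(\{y:\|y\|_p\le1\}\big)=(s+1)^{1/2-1/p}.$$

For comparison, a fixed subnet has error at least $\sqrt{1-s/d}$, as one sees by averaging over the tasks $\pm e_j$. So for $p<2$ and large $d$, one step is useful. The best mask does far better: if the $a_i$ form a fine net of $\mathcal Y$, a single open channel gives arbitrarily small error.

The one-step barrier also affects typical tasks, provided the budget must hold for tasks of twice the amplitude.

**Proposition 1.** *Let $T=1$ and $g\sim N(0,I_d)$. Every meta-initialization with $\mathbb E|q^1(2g)|\le s$ satisfies*
$$\mathbb E\|g-\hat f(g)\|^2\ge d-11s .$$

A fixed subnet with $s$ channels already achieves $d-s$.

For budgets above $d$, we need to know how finely one step can split the tasks that share a history. The key is a simultaneous form of Markov's inequality.

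**Lemma 2.** *Let $X$ be a compactly supported log-concave random vector in $\mathbb R^d$. Let $g_1,\dots,g_k:\mathbb R^d\to[0,\infty)$ be convex, with $\mathbb Eg_j(X)\le1$. Then*
$$\Pr\big[\max_jg_j(X)<2\big]\ge6^{-3k}.$$

**Theorem 2.** *Let $X$ be any log-concave random vector, and let $H_i=\{\ell_i>0\}$ for finitely many affine functions $\ell_i$. Put $p_i=\Pr[X\in H_i]$ and $S=\sum_ip_i$.*

*(a) If all $p_i\le1/6$, then $\Pr[X\notin\bigcup_iH_i]\ge e^{-65S}\ge\prod_i(1-p_i)^{65}$.*

*(b) For arbitrary $p_i$, some value of $(\mathbf 1[X\in H_i])_i$ has probability at least $e^{-65S}$.*

Neither the dimension nor the number of half-spaces appears. Two disjoint half-spaces show that the exponent in the product cannot be $1$. Two opposite half-spaces of probability $1/2$ show that (a) needs some bound on the $p_i$.

We can now state the main result.

**Theorem 3.** *Let $\mathcal Y=[-d^{-1/2},d^{-1/2}]^d$, $2\le s\le\min\{c,d/2\}$ and $s\le b\le d$. Put*
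$$R=\min\{B,\ s\log_2(2c/s)\}.$$
*Then*
$$\tfrac19\,e^{-130R/d}\ \le\ E(\mathcal Y)\ \le\ 3\,e^{-R/(12d)} .$$
*The lower bound holds for every half-space rule with $m\le d/2$ that satisfies Assumption 1.*

The second term of $R$ is what the backbone can store, and the first is what gradient steps can retrieve. For $\epsilon\le1/81$, error $\epsilon$ requires $R\ge\frac{d}{260}\ln\frac1\epsilon$, and $R\ge15d\ln\frac1\epsilon$ suffices. When $b=s$,
$$R=s\min\{T,\log_2(2c/s)\}.$$
Hence width beyond $s2^T$ does not change the order of the exponent, and it takes $\Theta(\log(2c/s))$ steps for $R$ to reach the order that the backbone permits.

## 5. Conclusion

We have determined how much a gate can gain from a wide backbone in a given number of gradient steps. Meta-learning cannot remove the limit, since the lower bounds hold for every initialization.

The matching bounds concern one gated layer with input-independent masks and linear fine-tuning. For input-dependent gates we give lower bounds only. The initialization in Theorem 3 is engineered, and its loss need not decrease at intermediate steps. We do not claim that federated training finds it. The optimal constants remain open, as does the case of several large steps with a nonconstant surrogate.

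# Appendix

## A. Auxiliary Lemmas

We use three known facts.

**Lemma 3 ([18]).** *A log-concave probability measure on $\mathbb R^d$ is a point mass or has a log-concave density on the affine hull of its support. The class is closed under weak limits, affine images, and conditioning on convex sets of positive measure. The tail function of a log-concave real random variable is log-concave.*

**Lemma 4 ([19]).** *A log-concave probability density $\varphi$ on $\mathbb R^n$ with barycenter $\bar x$ satisfies $\sup\varphi\le e^n\varphi(\bar x)$.*

**Lemma 5 (ham sandwich theorem).** *Any $n$ or fewer finite, absolutely continuous measures on $\mathbb R^n$ are simultaneously bisected by a hyperplane.*

## B. Proof of Lemma 1

Fix the earlier masks and treat them as constants in (1). Then $z_i^t$ is a continuous function of $u=\langle a_i,y\rangle$. If $T=1$ or $\psi$ is constant, this function is affine.

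In the remaining case, let $y$ range over the convex hull of $\mathcal Y$, which leaves $G$ unchanged. The right side of (1) is nondecreasing in $u$, because $\psi\ge0$. It is nondecreasing in $z_i^t$, because its difference quotients are at least $1-\eta\lambda-\eta G\operatorname{Lip}\psi\ge0$. By induction, $z_i^t$ is nondecreasing in $u$. The set where it is positive is therefore empty, everything, or of the form $\{u>\tau\}$. ∎

## C. Proof of Theorem 1 and Corollary 1

Restrict the rule to the ball, and project its outputs onto the affine hull of the ball. This cannot increase the error. After translating and scaling, the tasks form the unit ball $\mathbb B$ of $\mathbb R^n$.

The affine functions of the rule partition $\mathbb R^n$ into finitely many convex sets, one for each history $(q^1,\dots,q^T)$. The closures of those with nonempty interior cover $\mathbb R^n$. Choose such a set $C$ whose closure $P$ contains $0$, and fix $y^\circ\in\operatorname{int}C$ with $\|y^\circ\|<1$. From now on, $q^t$, $\ell_i^t$ and $V=V(q^T)$ refer to this history.

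Let $U$ be spanned by the directions of $V$ and the gradients $\nabla\ell_i^T$ with $q_i^T=1$. Then $\dim U\le m+|q^T|$. For the procedure of Section 3.2, Lemma 1 gives $\dim U\le|q^T|$.

**Few constraints meet inside the ball.** Take $y\in P$ with $\|y\|<1$. Call $\ell_i^t$ *tight* if it is nonconstant and vanishes at $y$. Let $W_t$ be spanned by the tight gradients of steps $1,\dots,t$, with $W_0=\{0\}$.

Suppose that $k$ tight gradients of step $t$ are independent modulo a subspace $W\supseteq W_{t-1}$. Choose $w\perp W$ having inner product $1$ with each of them. For small $\alpha>0$, put
$$y'=y+\alpha w+\alpha^2(y^\circ-y)\in\mathbb B .$$
A function with gradient in $W$ has the same value at $y'$ as at $y+\alpha^2(y^\circ-y)\in C$. A function that is not tight keeps its sign. Hence $y'$ has the masks $q^1,\dots,q^{t-1}$, and it opens the $k$ chosen channels at step $t$.

For $t<T$, take $W=W_{t-1}$. Then $k\le b$, so $\dim W_{T-1}\le b(T-1)$.

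For $t=T$, take $W=W_{T-1}+U$. The channels of $q^T$ are then also open at $y'$. They differ from the $k$ chosen ones, whose gradients lie outside $W$. Thus $k\le s-|q^T|$, and
$$\dim(W_T+U)\le B+\dim U-|q^T|<n .$$
So there is a nonzero $w\perp W_T+U$, and $y\pm\alpha w\in P\cap\mathbb B$ for small $\alpha$.

**A hard task.** It follows that every extreme point of the compact convex set $P\cap U^\perp\cap\mathbb B$ has norm $1$. Write $V\subseteq v+U$ with $v\perp U$, and let $y$ be an extreme point minimizing $\langle v,y\rangle$. The set contains $0$, so $\langle v,y\rangle\le0$. Therefore
$$\operatorname{dist}(y,V)\ge\|y-v\|\ge1 .$$
The open segment from $y$ to $y^\circ$ lies in $C\cap\mathbb B$, so the supremum of the error is at least $1$. ∎

**Proof of Corollary 1.** On $s+1$ coordinates, the $\ell_p$ ball contains the Euclidean ball of radius $(s+1)^{1/2-1/p}$. Theorem 1 gives the lower bound.

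For the upper bound, use $a_0=0$ and the $2d$ channels $\pm e_j$. Any remaining channels are zero. Put $\tau=(s+1)^{-1/p}$. Give all channels a common initial logit $z<0$ with $\psi(z)>0$, and set $\eta=-z/(\tau\psi(z))$ and $\eta'=1$.

Channel $\pm e_j$ opens exactly when $\pm y_j>\tau$, so at most $s$ channels open. They are orthonormal, and Stage II reproduces the corresponding coordinates of $y$. The squared error is
$$\sum_{|y_j|\le\tau}y_j^2\le\tau^{2-p}=(s+1)^{1-2/p}.\qquad∎$$

## D. Proof of Proposition 1

Let $p_i$ and $p_i'$ be the probabilities that channel $i$ opens on $2g$ and on $g$, respectively. Let $\bar\Phi$ be the standard Gaussian tail. Unless the gate is constant, $p_i=\bar\Phi(u)$ and $p_i'=\bar\Phi(2u)$ for some $u$. Log-concavity gives $\bar\Phi(0)\bar\Phi(2u)\le\bar\Phi(u)^2$. So $p_i'\le2p_i^2$, which also holds for constant gates.

A Bernoulli variable with mean $x$ has entropy at most $2\sqrt x\ln2$ nats. Summing over channels, $q^1(g)$ has entropy at most $2s$. Also $\mathbb E|q^1(g)|\le2s$.

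For a fixed mask $q$, write $\pi V(q)=v+U$ with $v\perp U$, and let $\pi_U$ project onto $U$. Define
$$\Delta_q(y)=\|y\|^2-\operatorname{dist}(y,v+U)^2=\|\pi_Uy\|^2+2\langle v,y\rangle-\|v\|^2 .$$
Then $\mathbb Ee^{\Delta_q(g)/4}=2^{\dim U/2}e^{-\|v\|^2/8}\le2^{|q|/2}$. By Jensen's inequality,
$$\mathbb E[\Delta_q(g)\mid q^1(g)=q]\le4\ln\frac1{\Pr[q^1(g)=q]}+2|q|\ln2 .$$
The average of the right side over $q$ is at most $8s+4s\ln2\le11s$. Since $\mathbb E\|g\|^2=d$, the claim follows. ∎

## E. Proof of Lemma 2

Let $F(k)$ be the infimum of the probability in the lemma over all dimensions, laws and functions. Markov's inequality gives $F(1)\ge1/2$. We show that, for $k\ge2$,
$$F(k)\ge6^{-k}F(\lceil k/2\rceil). \tag{2}$$
Since $k+3\lceil k/2\rceil\le3k$ for $k\ge2$, the lemma follows by induction.

**Reduction to dimension $k$.** The set $O=\{\max_jg_j<2\}$ is open. Fix a closed ball containing the support of $X$. Let $\mathcal P$ consist of the log-concave probability measures on this ball with $\int g_j\,d\nu\le1$ for all $j$.

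By Lemma 3, $\mathcal P$ is weakly compact. The map $\nu\mapsto\nu(O)$ is lower semicontinuous, so its minimizers form a nonempty compact set. Among them, choose $\nu$ with the least variance $\int\|x-\bar x\|^2d\nu$, where $\bar x$ is the barycenter of $\nu$. It suffices to bound $\nu(O)$.

Let $n$ be the dimension of the affine hull of the support, and suppose $n\ge k+1$. By Lemma 5, a hyperplane in this hull bisects $\nu,g_1\nu,\dots,g_k\nu$. The normalized halves $\nu^\pm$ belong to $\mathcal P$ and average to $\nu$, so both are minimizers. Their barycenters lie strictly on opposite sides of the hyperplane. Their average variance is therefore smaller than that of $\nu$, a contradiction. Hence $n\le k$.

**Halving the number of functions.** By Jensen's inequality, $g_j(\bar x)\le1$. If $n=0$, this gives $\nu(O)=1$. Otherwise let $\varphi$ be the density of $\nu$ on the hull.

Pair the functions, adding the zero function if $k$ is odd. Let $A$ be the set where every pair has average less than $2$. These averages are nonnegative and convex, with $\nu$-mean at most $1$. So $\nu(A)\ge F(\lceil k/2\rceil)$.

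For $x\in A$, every $g_j(x)$ is less than $4$, and hence
$$g_j\big(\tfrac23\bar x+\tfrac13x\big)<\tfrac23+\tfrac43=2 .$$
Thus $\frac23\bar x+\frac13A\subseteq O$. Log-concavity and Lemma 4 give, on the hull,
$$\varphi\big(\tfrac23\bar x+\tfrac13x\big)\ge\varphi(\bar x)^{2/3}\varphi(x)^{1/3}\ge e^{-2n/3}\varphi(x).$$
A change of variables yields $\nu(O)\ge(3e^{2/3})^{-n}\nu(A)\ge6^{-k}\nu(A)$, which proves (2). ∎

## F. Proof of Theorem 2

**(a)** Discard the half-spaces with $p_i=0$. If $S\le1/6$, the union bound gives $1-S\ge e^{-65S}$. Assume $S>1/6$.

The tail of $\ell_i(X)$ is continuous, log-concave and positive near $0$. A supporting line of its logarithm at $0$ gives
$$\Pr[\ell_i(X)>u]\le p_ie^{-\kappa_iu}\qquad(u\in\mathbb R).$$
Here $\kappa_i>0$, because the tail tends to $1>p_i$ as $u\to-\infty$. The convex function $h_i=(1+\kappa_i\ell_i)_+$ exceeds $1$ on $H_i$, and
$$\mathbb Eh_i(X)=\kappa_i\int_{-1/\kappa_i}^\infty\Pr[\ell_i(X)>u]\,du\le ep_i .$$

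Partition the indices into as few classes as possible, each with $\sum p_i\le1/6$. Let $k\ge2$ be their number. Any two classes have total weight above $1/6$, so $k<12S$.

For class $j$, let $g_j$ be twice the sum of its functions $h_i$. Then $\mathbb Eg_j(X)\le e/3<1$, and $\max_jg_j<2$ excludes every $H_i$. Condition $X$ on a ball so large that these means remain at most $1$, and apply Lemma 2. Letting the radius grow gives
$$\Pr\Big[X\notin\bigcup_iH_i\Big]\ge6^{-3k}\ge6^{-36S}\ge e^{-65S}.$$
The product bound follows from $1-p_i\le e^{-p_i}$.

**(b)** Write $S=S'+S''$, where $S'$ sums the $p_i\le1/6$. By (a), those half-spaces are all avoided with probability at least $e^{-65S'}$. There are at most $6S''$ others, and they split this event into at most $2^{6S''}$ parts. One part has probability at least $e^{-65S}$. ∎

## G. Proof of Theorem 3

### G.1 Lower bound

Let $y$ be uniform on $\mathcal Y$, and condition on a history $q^1,\dots,q^{t-1}$ of positive probability. This event is convex, so the conditional law is log-concave. By Assumption 1, the conditional probabilities of the next half-spaces sum to at most $b$, or to at most $s$ when $t=T$. Applying Theorem 2(b) at each step, we find a history of probability at least $e^{-65B}$.

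There are also at most $(ec/s)^s\le\exp(s\log_2(2c/s))$ final masks. Taking the better of the two bounds, some final mask $q$ has probability at least $e^{-65R}$.

Let $\epsilon$ be the worst-case error. We may assume $\epsilon\le1$. Every task with mask $q$ lies in the unit ball and within $\epsilon$ of $\pi V(q)$, which has some dimension $j\le d/2$. Write $\omega_j$ for the volume of the unit ball of $\mathbb R^j$. These tasks occupy volume at most
$$\epsilon^{d-j}\omega_j\omega_{d-j}\le(2\epsilon)^{d/2}\omega_d\le(36\epsilon/d)^{d/2}.$$
The first inequality holds because a product of two unit balls lies in a ball of radius $\sqrt2$. The second uses $\omega_d\le(18/d)^{d/2}$. The cube has volume $(4/d)^{d/2}$, so $(9\epsilon)^{d/2}\ge e^{-65R}$, as required.

### G.2 Upper bound

We make (1) run several tree-structured quantizers [20] in parallel. As in spiking networks derived from a quadratic loss [21], the Gram matrix of the channels acts as the matrix of connections.

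**Parameters.** Let $J=\lfloor\log_2(2c/(3s))\rfloor$. If $T=1$ or $J\le0$, then $R\le3s$. The claimed bound then exceeds $1$, and the zero model suffices. Otherwise set
$$r=\lfloor s/2\rfloor,\qquad n=\min\{\lfloor b/s\rfloor,J\},\qquad k=\min\{T-1,\lfloor J/n\rfloor\}.$$
Since $J\ge\log_2(2c/s)-3$,
$$snk\ge\tfrac12\min\{b(T-1),sJ\}\ge\tfrac12(R-3s). \tag{3}$$
We will take $k+1\le T$ gate steps.

**Trees and channels.** Split the coordinates evenly into $r$ blocks. Each block has between $n$ and $4d/s$ coordinates. For each block, build a $2^n$-ary tree of depth $k$ whose root is the cube of that block. An internal node halves its box along the next $n$ coordinates in cyclic order. Its children are labeled by $\beta\in\{0,1\}^n$, with $1$ for an upper half.

Give each node a *marker* channel. Give each internal node $n$ *probe* channels, one for each cut. Give each tree a *starter* channel. This uses at most $3r2^{nk}\le c$ channels. Any others are zero and closed, and $a_0=0$.

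We prescribe $u_i=\pi a_i$ as follows. A probe that cuts coordinate $j$ has $u_i=e_j$. A leaf marker has $u_i$ equal to the center of its box. All other channels have $u_i=0$.

**Inner products.** Put $M=8(k+1)$, and let $D\ge(n+3)M$. We require:

- A starter has inner product $-M$ with each channel of its root.
- Each channel of child $\beta$ has inner product $(|\beta|-1)M$ with the parent's marker, and $(1-2\beta_l)M$ with the parent's $l$-th probe.
- A marker has inner product $(n+3)M$ with each probe of its own node.
- Every non-leaf channel has squared norm $D$.
- All other inner products involving a non-leaf channel are zero.

Call these values $K_{ij}$. They can be realized when $D$ is large. On the non-leaf channels, $\Gamma=(K_{ij}-\langle u_i,u_j\rangle)$ equals $DI$ plus a fixed matrix, so it is positive definite. Choose vectors $v_i\perp\mathbb R^d$ with Gram matrix $\Gamma$. For a leaf $w$, choose $v_w$ in their span with
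$$\langle v_w,v_i\rangle=\xi_i:=K_{wi}-\langle u_w,u_i\rangle .$$
Then $\|v_w\|^2=\xi^\top\Gamma^{-1}\xi\to0$ as $D\to\infty$. Set $a_i=u_i+v_i$ for all these channels.

**Logits.** Write $z=\eta\psi(0)\hat z$. Initialize $\hat z$ to $1$ for starters and to $-M/2$ for markers. For a probe at depth $t_0$ with cut point $\tau$, initialize it to $-M-(t_0+1)\tau$.

For fixed $D$, the values $\hat z^t$ with $t\le k+1$ stay bounded as $\eta\to0$, uniformly in $y$. So $\psi(z_i^t)/\psi(0)=1+O(\eta)$, and the proximal term changes $\hat z$ by $O(\eta)$. Fix $\zeta\in(0,1]$. For small $\eta$, Assumption 2 holds, and along the actual sequence of masks,
$$\big|\hat z_i^t-\hat z_i^0-t\langle u_i,y\rangle-I_i^t\big|\le\zeta,\qquad I_i^t:=-\sum_{t'<t}\langle a_i,f_{q^{t'}}\rangle .$$
The drift $t\langle u_i,y\rangle$, the shift $(t_0+1)\tau$ and the error $\zeta$ total at most $M/4$ in absolute value. Therefore:

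- A marker or probe with $I_i^t\le0$ is closed, and so is a starter with $I_i^t\le-M$.
- A marker with $I_i^t=M$ is open.
- A probe with $I_i^t=M$ at time $t=t_0+1$ has $\hat z_i^t$ within $\zeta$ of $t(y_j-\tau)$.

**Dynamics.** At time $0$, only the starters are open. We claim that at each time $1\le t\le k+1$, the open channels of a tree are the marker of one node $w_{t-1}$ at depth $t-1$ and some of its probes. The next node is the child labeled by the pattern of open probes.

Assume this holds before time $t$, and let $w_{t-1}$ be the node that it prescribes, with $w_0$ the root. A node that has opened with probe pattern $\gamma$ contributes
$$M\Big(1-|\beta|+\sum_l(2\beta_l-1)\gamma_l\Big)=M\big(1-\|\beta-\gamma\|_1\big)$$
to $I_i^t$ for each channel $i$ of its child $\beta$. The starter contributes $M$ to each channel of the root. So the channels of $w_{t-1}$ have $I_i^t=M$, and channels of nodes off the path have $I_i^t\le0$.

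A channel of an earlier node on the path has received $M$ from above. It has received at most $-(n+3)M$ from its own node, and at most $(n+1)M$ from the child. Its total is at most $-M$. The starter has $I_i^t\le-D+(n+1)M\le-2M$. All these channels are closed, which proves the claim.

At most $r(n+1)\le b$ channels are open at any time. At time $k+1$, exactly $r\le s$ leaf markers are open. Thus Assumption 1 holds.

**Error.** Each probe reports the correct side of its cut unless $|y_j-\tau|\le\zeta$. So every coordinate of $y$ lies within $\zeta$ of the corresponding interval of the selected leaf. Each coordinate has been halved at least $snk/(4d)-1$ times. By (3) and $s\le d/2$,
$$\|y-f_{q^{k+1}}\|\le2^{19/16}\,2^{-R/(8d)}+\zeta\sqrt d+r\max_w\|v_w\| .$$
The first term is strictly less than $3e^{-R/(12d)}$. Choose $D$ large and $\zeta$ small enough to absorb the other two terms, and then choose $\eta$. Finally, take $\eta'\le1/\sum_i\|a_i\|^2$, so that Stage II does not increase the error. ∎
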